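# The exact cost of making bidirectional discrimination continuous, convex or linear

Claude

*Autonomous unpublished manuscript*

## Summary

A bidirectional classifier in $d$ dimensions is the sign of a product of two affine functions. It has only $2d+2$ coefficients, but its fitting problem is not convex. We show that this parsimony cannot survive in a well-behaved replacement. On every sufficiently dense finite set of covariate values, a method whose parameters vary continuously with the case weights needs $(d+1)(d+2)/2$ parameters merely to beat chance on all bidirectionally separable samples. A convex formulation of these samples needs as many variables, and a feature map that makes them linearly separable needs as many features. The bounds hold for every $d$ and are attained by the full quadratic kernel. A different argument covers any fixed number $k$ of directions. With probability tending to one as $d\to\infty$, a sample of at least $d^{16k+5}$ standard normal points requires $\{1-o(1)\}d^k/k!$ features for exact separation of all its $k$-directional labellings.

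*Some key words*: Borsuk–Ulam theorem; Classification; Convex optimization; Dimension complexity; Kernel method; Sign-rank.

## 1. Introduction

Huang et al. (2012) proposed bidirectional discrimination for classes that contain distinct subpopulations. The method classifies by $\mathrm{sign}(f_1f_2)$, where $f_1$ and $f_2$ are affine. It uses about $2d$ parameters, against about $d^2/2$ for a quadratic kernel, and they attribute part of its success in high dimensions to this saving. The drawback is a nonconvex criterion, with computed solutions that are sensitive to the starting point.

A linear support vector machine has no such drawback. Its criterion is convex and, when all coefficients are penalized, its solution varies continuously with the data. One might therefore hope for a method with these properties that covers the bidirectional rules and is smaller than the quadratic kernel. We show that not a single parameter can be saved. We also show that the polynomial kernel is the smallest feature map to first order for any fixed number of directions, even when both the covariates and the directions are random.

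The least number of features that linearizes a family of classifiers is called its dimension complexity, or sign-rank. Hatami et al. (2022) review the classical lower bounds. For a fixed number $k$ of directions, the Vapnik–Chervonenkis dimension gives order $d$. The spectral bound of Forster (2002) and the pattern matrix method (Razborov & Sherstov, 2010) give order $d^{k/2}$. Applying Fekete's lemma to the sign-ranks of Kronecker powers of a Hadamard matrix improves this to $d^{k-o(1)}$, on unspecified point sets and with no control of the $o(1)$. Our concern is the exact value and the leading constant, which to our knowledge were unknown even for $k=2$.

Bun & Juvekar (2026) recently proved an exponential lower bound for intersections of two half-spaces, and asked about other combining functions. Our results treat products. Lower bounds for approximation in mean square are well developed (Kamath et al., 2020; Ghorbani et al., 2021), but they do not apply when only signs must be reproduced.

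The use of the Borsuk–Ulam theorem against continuous parameter selection goes back to DeVore et al. (1989). Its applications to sign-rank and to convex formulations of learning problems are due to Hatami et al. (2023), Chornomaz et al. (2025a,b) and Frick et al. (2026); see also Bindua et al. (2026). That method needs a sphere of separable samples. Our contribution for two directions is to construct one of the largest possible dimension, using eigenvectors of symmetric matrices.

For more directions we start from Forster's normalization. Like Daniely et al. (2014) and Bun & Juvekar (2026), we use the fact that a suitably averaged representation resembles a polynomial of low degree. The new step is to identify that polynomial and recover the dimension from it, with no loss of a logarithmic or constant factor.

The framework is set out in § 2, the exact results in § 3 and the asymptotic result in § 4. Proofs are in the Supplementary material.

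## 2. Framework

### 2·1. Review

Let $X$ be a finite subset of $\mathcal R^d$. A weighted sample is a probability measure $\mu$ on $X\times\{-1,+1\}$. It is bidirectionally separable if there are affine functions $f_j(x)=x^{\mathrm T}w_j+\beta_j$ such that $yf_1(x)f_2(x)>0$ on the support of $\mu$. We write $\mathcal S(X)$ for the set of these samples, with the Euclidean topology on the weights.

A $k$-directional rule is the sign of a product of $k$ affine functions. Such a product is a linear combination of the
$$N_k=\binom{d+k}{k}$$
monomials of degree at most $k$. In particular, the full quadratic kernel has $N_2=(d+1)(d+2)/2$ features. The intercept always counts as a feature.

### 2·2. Three ways of counting parameters

Let $\mathcal S$ be a family of weighted samples on a finite set $X$.

A *continuous method* with $r$ parameters consists of a continuous map $\theta:\mathcal S\to\mathcal R^r$ and classifiers $h_t:X\to\{-1,+1\}$, indexed by $t\in\mathcal R^r$, such that
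$$\mu\{(x,y):h_{\theta(\mu)}(x)\ne y\}<1/2\qquad(\mu\in\mathcal S).$$
The dependence of $h_t$ on $t$ is arbitrary. For instance, $t$ may contain the weights of a neural network.

A *convex formulation* with $r$ variables assigns a convex set $C(x,y)\subset\mathcal R^r$ to each labelled point, representing the parameters that classify it correctly. The sets $C(x,+1)$ and $C(x,-1)$ must be disjoint. For each $\mu\in\mathcal S$, the sets attached to its support must have a common point.

A *feature map* for $\mathcal S$ with $r$ features is a map $\Phi:X\to\mathcal R^r$ such that each $\mu\in\mathcal S$ admits a vector $v$ with $yv^{\mathrm T}\Phi(x)>0$ on its support. This is a convex formulation by open half-spaces.

All three objects may be designed with full knowledge of $X$, and this freedom is the source of the difficulty. For features that are continuous and valid on all of $\mathcal R^d$, the bound $N_k$ is elementary. Take the $N_k$ vertices formed by $d+k$ hyperplanes in general position (Chung & Yao, 1977). A continuous function with the sign of a product of $k$ of the defining affine functions vanishes at all vertices but one, which gives $N_k$ independent functions. On a finite set no zeros are forced, and this argument fails.

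## 3. Exact bounds for two directions

### 3·1. Subpopulations with their own class differences

The following example shows how a quadratic bound can arise from a family with linearly many coefficients.

*Example* 1. Let $b\le d$, and let $c_1,\ldots,c_b\in\mathcal R^{b-1}$ be affinely independent. Take $Z=(z_1,\ldots,z_b)$ with $z_i\in\mathcal R^{d+1-b}$ and $\sum_i\|z_i\|^2=1$. Subpopulation $i$ has weight $\|z_i\|^2$, divided equally between a positive point $(z_i/\|z_i\|,c_i)$ and a negative point $(-z_i/\|z_i\|,c_i)$.

Two hyperplanes always separate these data. Let $f_1$ be the inner product of the first block with a vector $u$ that is orthogonal to no nonzero $z_i$. Let $f_2$ be affine in the second block, with value $u^{\mathrm T}z_i$ at $c_i$.

Replacing $Z$ by $-Z$ reverses every label. Consider a fit that is continuous under weak convergence of the sample and has fewer than $b(d+1-b)$ parameters. By the Borsuk–Ulam theorem, it returns the same classifier for some pair $Z,-Z$. That classifier has error at least $1/2$ on one of the two samples.

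For $b=2$, which includes the twisted arrangement of four cluster centres in Huang et al. (2012), the bound is $2d-2$. For six clusters it is already $3d-6$, and for $b$ near $d/2$ it is about $d^2/4$.

### 3·2. The general case

To reach the exact value we use a richer family of samples.

*Assumption* 1. The set $X$ is finite, and every unit vector in $\mathcal R^{d+1}$ lies within distance $1/(4N_2)$ of $\pm(x,1)/\|(x,1)\|$ for some $x\in X$.

The usual volume bound gives such sets with at most $(1+8N_2)^{d+1}$ points. A growing sample from any distribution with full support eventually satisfies the assumption, almost surely.

**Theorem 1.** *Let $d\ge1$. Under Assumption 1, each of the following equals $(d+1)(d+2)/2$:*

(i) *the least number of parameters of a continuous method for $\mathcal S(X)$;*

(ii) *the least number of variables of a convex formulation for $\mathcal S(X)$;*

(iii) *the least number of features of a feature map for $\mathcal S(X)$.*

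*The same holds if only samples with at most $N_2$ support points are considered.*

For linearly separable samples all three numbers are at most $d+1$. Theorem 1 says that adding one hyperplane costs exactly as much as allowing every quadric. Part (i) needs neither linearity nor exact separation. It implies that, for $d\ge3$, every algorithm returning $(w_1,\beta_1,w_2,\beta_2)$ is either discontinuous in the weights or no better than chance on some separable sample. These are worst-case statements about dimension, and they do not bound the test error at any particular distribution.

The construction in Example 1 also has a consequence for sign matrices. Write $\mathrm{rank}_\pm(A)$ for the least rank of a real matrix whose entries have the signs given by $A$. It is always true that $\mathrm{rank}_\pm(A\otimes B)\le\mathrm{rank}_\pm(A)\,\mathrm{rank}_\pm(B)$.

**Theorem 2.** *For all positive integers $a$ and $b$, there are finite matrices $A$ and $B$ with entries $\pm1$ such that*
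$$\mathrm{rank}_\pm(A)=a,\qquad \mathrm{rank}_\pm(B)=b,\qquad \mathrm{rank}_\pm(A\otimes B)=ab.$$

## 4. High-dimensional asymptotics

We now allow more directions and replace the exponentially large set in Assumption 1 by a random sample, which may be of polynomial size. Let $W$ be a $d\times k$ matrix with orthonormal columns, so that $W^{\mathrm T}x$ is a $k$-dimensional view of $x$. Consider the rules $\mathrm{sign}\,p(W^{\mathrm T}x)$, where $p$ is a polynomial. A zero of $p$ is called regular if the gradient of $p$ is nonzero there.

*Assumption* 2. The polynomial $p$ on $\mathcal R^k$ is fixed and has degree $m\ge1$. Every polynomial of degree at most $m$ that vanishes at all regular real zeros of $p$ is a scalar multiple of $p$.

*Assumption* 3. The points $x_1,\ldots,x_n$ are independent $N(0,I_d)$ vectors, and $n\ge d^{16m+5}$.

Assumption 2 holds for $p(s)=s_1\cdots s_k$, with $m=k$, because a polynomial vanishing on a dense subset of each coordinate hyperplane is divisible by each coordinate. It also covers curved boundaries, such as a circle in a two-dimensional view.

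Say that $\Phi$ separates $W$ if some $v$ satisfies $p(W^{\mathrm T}x_i)\,v^{\mathrm T}\Phi(x_i)>0$ for all $i$. Let $\mathrm{pr}_W$ refer to the uniform distribution of $W$.

**Theorem 3.** *Let $c=1/\{33(k+1)\}$. Under Assumptions 2 and 3, the following holds with probability tending to one as $d\to\infty$. For every $r$ and every map $\Phi:\{x_1,\ldots,x_n\}\to\mathcal R^r$,*
$$\mathrm{pr}_W(\Phi\text{ separates }W)\le r/N_m+d^{-c}.$$
*Hence the least number of features that separates almost every $W$ lies between $(1-d^{-c})N_m$ and $N_m$.*

Thus the $k$-directional labellings of such a sample need $\{1+o(1)\}d^k/k!$ features, even if the features are chosen after seeing the covariates. No restriction is placed on the margin or on the size of the coefficients.

Unlike Theorem 1(i), Theorem 3 concerns exact separation. Its sample size is far outside the low-sample-size regime, and we have not tried to optimize the exponents. For $k\ge3$ we do not know whether $N_k$ is the exact answer on suitable finite sets.

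## Supplementary material

### S1. Proofs of Theorems 1 and 2

The Borsuk–Ulam theorem states that a continuous map from $S^{N-1}$ to $\mathcal R^r$, with $r<N$, takes equal values at some antipodal pair. The next lemma is the form in which we use the topological method cited in § 1.

**Lemma 1.** *Take a centrally symmetric triangulation of the unit sphere of an $N$-dimensional normed space. Attach a labelled point $\{x(M),y(M)\}$ to each vertex $M$, with $x(-M)=x(M)$ and $y(-M)=-y(M)$. Suppose that $\mathcal S$ contains every weighted sample supported on the labelled points of a single simplex. Then every continuous method, convex formulation or feature map for $\mathcal S$ has $r\ge N$.*

*Proof.* Send the point with barycentric coordinates $(\lambda_M)$ to the sample $\sum_M\lambda_M\delta_{\{x(M),y(M)\}}$. This map is continuous, and antipodal points give samples with reversed labels. The errors of any classifier on two such samples sum to one. A continuous method must therefore give them different parameters, so $r\ge N$.

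Given a convex formulation, choose $v_\tau\in\bigcap_{M\in\tau}C\{x(M),y(M)\}$ for each simplex $\tau$. Map the barycentre of $\tau$ to $v_\tau$, and extend linearly over the barycentric subdivision. A point in the cell of a chain $\tau_0\subset\cdots\subset\tau_j$ is sent into $C\{x(M),y(M)\}$, for any vertex $M$ of $\tau_0$. Its antipode is sent into the disjoint set $C\{x(M),-y(M)\}$. Again $r\ge N$. Feature maps are a special case. □

Centrally symmetric triangulations of arbitrarily small mesh are obtained by repeated barycentric subdivision of the boundary of a cross-polytope, followed by radial projection. However small the mesh, each simplex has at most $N$ vertices.

*Proof of Theorem* 1. Put $N=N_2$ and $\epsilon=1/(4N)$. The symmetric $(d+1)\times(d+1)$ matrices form an $N$-dimensional space, which we equip with the operator norm. Triangulate its unit sphere symmetrically, with mesh at most $\epsilon$.

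Each vertex $M$ has a unit eigenvector with eigenvalue $y(M)\in\{-1,+1\}$. By Assumption 1, this eigenvector is within $\epsilon$ of a unit vector $z(M)$ proportional to $(x(M),1)$, where $x(M)\in X$. Make these choices for one vertex in each antipodal pair, and set $x(-M)=x(M)$, $z(-M)=z(M)$ and $y(-M)=-y(M)$. Then $\|Mz(M)-y(M)z(M)\|\le2\epsilon$ at every vertex.

Fix a simplex and one of its vertices $M_0$. For any vertex $M$ of this simplex, $z=z(M)$ and $y=y(M)$ satisfy
$$\|(M_0-yI)z\|\le3\epsilon.$$
Let $P_{+1}$ project onto the eigenspaces of $M_0$ with nonnegative eigenvalues, and let $P_{-1}=I-P_{+1}$. On the range of $P_{-y}$, all eigenvalues of $M_0-yI$ have modulus at least one. Hence $\|P_{-y}z\|\le3\epsilon$.

Let $u\sim N(0,I_{d+1})$. The variables $u^{\mathrm T}P_yz$ and $u^{\mathrm T}P_{-y}z$ are independent centred normals whose variances sum to one. Therefore
$$\mathrm{pr}\big(|u^{\mathrm T}P_yz|\le|u^{\mathrm T}P_{-y}z|\big)=\frac2\pi\arcsin\|P_{-y}z\|\le3\epsilon,$$
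as in the random hyperplane rounding of Goemans & Williamson (1995). Since $3\epsilon N<1$, some $u$ satisfies
$$y\{(u^{\mathrm T}P_{+1}z)^2-(u^{\mathrm T}P_{-1}z)^2\}>0$$
at all vertices of the simplex. The expression in braces is a positive multiple of $f_1(x)f_2(x)$ at $x=x(M)$, where
$$f_1(x)=u^{\mathrm T}(x,1),\qquad f_2(x)=u^{\mathrm T}(P_{+1}-P_{-1})(x,1).$$
Thus the labelled points of each simplex are bidirectionally separable. Lemma 1 gives all three lower bounds, using only samples with at most $N$ support points.

For the upper bounds, let $\Phi$ list the monomials of degree at most two. This settles (ii) and (iii). For (i), let $\theta(\mu)$ minimize
$$\lambda\|v\|^2+\int\{1-yv^{\mathrm T}\Phi(x)\}_+\,d\mu,$$
and classify by the sign of $\theta(\mu)^{\mathrm T}\Phi(x)$, breaking ties in favour of $+1$. Strong convexity makes $\theta$ continuous. There are finitely many supports, so there is an $R$ such that each $\mu\in\mathcal S(X)$ has zero hinge loss at some $v$ with $\|v\|\le R$. The training error is then at most $\lambda R^2$, which is below $1/2$ for small $\lambda>0$. □

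*Proof of Theorem* 2. Put $\epsilon=1/(4ab)$, and let $\mathcal Z$ be a finite $\epsilon$-net of the unit sphere in $\mathcal R^a$. Let $A$ have rows indexed by $z\in\mathcal Z$, and let its columns be all the vectors $\{\mathrm{sign}(u^{\mathrm T}z)\}_{z\in\mathcal Z}$ with no zero entry. Let $B$ be the $b\times2^b$ matrix of all sign vectors. Then $\mathrm{rank}_\pm(A)\le a$ and $\mathrm{rank}_\pm(B)\le b$, so it suffices to show that $\mathrm{rank}_\pm(A\otimes B)\ge ab$.

Give $(\mathcal R^a)^b$ the norm $\max_i\|z_i\|$, and triangulate its unit sphere symmetrically with mesh at most $\epsilon$. For a vertex $(z_1,\ldots,z_b)$, choose $i$ with $\|z_i\|=1$, and choose $z\in\mathcal Z$ and $y=\pm1$ with $\|yz-z_i\|\le\epsilon$. Attach the row $(z,i)$ of $A\otimes B$ with label $y$. The antipodal vertex receives the same row with label $-y$.

On a simplex with a vertex $(z_1^0,\ldots,z_b^0)$, each attached row satisfies $\|yz-z_i^0\|\le2\epsilon$. A standard normal $u$ gives $yu^{\mathrm T}z$ and $u^{\mathrm T}z_i^0$ different signs with probability at most $\pi^{-1}\arcsin(2\epsilon)\le\epsilon$. Some $u$, orthogonal to no point of $\mathcal Z$, therefore gives them the same sign at all vertices of the simplex. Pair its column of $A$ with a column of $B$ whose $i$th entry is $\mathrm{sign}(u^{\mathrm T}z_i^0)$ whenever this is nonzero. The resulting column of $A\otimes B$ agrees with all the labels.

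A rank $r$ matrix with the signs of $A\otimes B$ thus yields a feature map to which Lemma 1 applies, and $r\ge ab$. □

### S2. Preliminaries for Theorem 3

Constants $C$, and those implicit in $O(\cdot)$, depend only on $p$. Write $E_n$ for the sample average. Norms and inner products of functions refer to the standard normal distribution unless stated otherwise. Let $\mathcal P_j$ denote the polynomials on $\mathcal R^d$ of degree at most $j$, and let $\mathcal H_j$ be the orthogonal complement of $\mathcal P_{j-1}$ in $\mathcal P_j$.

For $W=(w_1,\ldots,w_k)$, put $s=W^{\mathrm T}x$ and $x^\perp=x-Ws$. Functions on $\mathcal R^k$ are regarded as functions of $x$ through $s$. The orthonormal Hermite polynomials on $\mathcal R^k$ are denoted by $H_\beta$. Let $W'$ be an independent copy of $W$, and let $\rho$ be the operator norm of $W^{\mathrm T}W'$. Each entry of this matrix is distributed as a coordinate of a random unit vector, so $E(\rho^{2j})=O(d^{-j})$ for fixed $j$.

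We use three standard Gaussian facts (Janson, 1997).

(a) If $q\in\mathcal P_j$ and $\|q\|=1$, each moment of $q$ is bounded independently of $d$. Moreover, $\mathrm{pr}(|q|>t)\le\exp(-c_jt^{2/j})$ for $t\ge t_j$, where $c_j,t_j>0$ depend only on $j$.

(b) If $F$ and $F'$ on $\mathcal R^k$ are orthogonal to all polynomials of degree less than $j$, then $|\langle F(W^{\mathrm T}x),F'(W'^{\mathrm T}x)\rangle|\le\rho^j\|F\|\|F'\|$.

(c) The space $\mathcal H_j$ is identified isometrically with the symmetric tensors of order $j$. If $\zeta\in\mathcal H_t$ depends only on $x^\perp$, then $\zeta H_\beta(s)$ corresponds to a multiple of the symmetrization of $\zeta\otimes W^\beta$, where $W^\beta=w_1^{\otimes\beta_1}\otimes\cdots\otimes w_k^{\otimes\beta_k}$. The multiple depends only on $t$ and $\beta$. Conditional expectation given $x^\perp$ acts as $(I-WW^{\mathrm T})^{\otimes j}$.

We also use the inequality that underlies mean-square dimension bounds. If $G,G'$ are independent copies of a random vector and $P$ is a fixed orthogonal projection of rank at most $r$, then
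$$E\|PG\|^2=\mathrm{tr}\{PE(GG^{\mathrm T})\}\le\{rE\langle G,G'\rangle^2\}^{1/2}.\tag{1}$$

Set
$$J=7m+2,\qquad K=J+m,\qquad L=(\log d)^K,\qquad \epsilon=d^{-1/\{32(k+1)\}}.$$
By Assumption 2 and finite dimensionality, there are finitely many regular zeros $\sigma_i$ of $p$ such that every polynomial of degree at most $m$ vanishing at them is a multiple of $p$. Let $B_i\subset\mathcal R^k$ be the ball of radius $\epsilon$ about $\sigma_i$, and put $g=\mathrm{sign}\,p$.

Our test functions are $g$, $1_{B_i}$ and $g1_{B_i}$. For a test function $\chi$, let $\chi^>$ be what remains after removing its Hermite components of degree at most $J$. Let $\mathcal U$ be the orthonormal basis of $\mathcal P_m$ formed by products of univariate Hermite polynomials.

**Lemma 2.** *Under Assumption 3, the sample has both of the following properties with probability tending to one.*

(i) *Every $q\in\mathcal P_K$ satisfies $E_nq^2\le2\|q\|^2$ and $E_n1(|q|>L\|q\|)\le d^{-2m-2}$.*

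(ii) *For each test function $\chi$, the functions $G_{u,W}(x)=u(x)\chi^>(W^{\mathrm T}x)$ satisfy*
$$N_m^{-1}\sum_{u\in\mathcal U}E_{W,W'}\{E_n(G_{u,W}G_{u,W'})\}^2\le d^{-5m-2}.$$

*Proof.* By (a), the sample Gram matrix of an orthonormal basis of $\mathcal P_K$ has expected squared Frobenius distance $O(d^{2K}/n)=O(d^{-1})$ from the identity. This gives the first assertion of (i).

For a class of sets of Vapnik–Chervonenkis dimension $v$, the expected uniform difference between sample and population probabilities is $O\{(v/n)^{1/2}\}$ (Vershynin, 2018, Theorem 8.3.23). For the sets $\{q>0\}$ with $q\in\mathcal P_K$, this is $O(d^{-4m-3/2})=o(d^{-2m-2})$. By (a), the population probability of $|q|>L\|q\|$ is smaller than every fixed power of $1/d$. The second assertion follows.

For (ii), put $s'=W'^{\mathrm T}x$ and suppose first that $\rho\le1/2$. Each coordinate of $x$ is then a linear function of $(s,s')$ with bounded coefficients, plus a normal residual of variance at most one that is independent of $(s,s')$. Since $u$ involves at most $m$ coordinates, $E(u^2\mid s,s')$ is a polynomial of degree at most $2m$ with bounded coefficients. For $|\alpha|\le2m$, the function $s^\alpha\chi^>(s)$ has bounded norm and is orthogonal to all polynomials of degree at most $J-2m=5m+2$. By (b),
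$$|\langle G_{u,W},G_{u,W'}\rangle|\le C\rho^{5m+3}.$$
The fourth moments of $G_{u,W}$ are bounded by (a), so this inequality also holds when $\rho>1/2$. Each term in (ii) consequently has expectation $O(d^{-5m-3}+n^{-1})$ over the sample. Markov's inequality completes the proof. □

### S3. Proof of Theorem 3

Fix a sample with the properties in Lemma 2, and a map $\Phi$. We may assume that $1\le r<N_m$. From now on, $E$ denotes expectation over $W$ and $W'$.

Scale $p$ by a positive constant so that its Hermite component $p_m$ of degree $m$ has norm one, and put $a_W=p_m(W^{\mathrm T}x)\in\mathcal H_m$. We shall find one subspace of dimension at most $r$ that nearly contains $a_W$ for all separated $W$ outside a set of small probability.

*Step* 1: *normalization.* Only finitely many labellings occur. We may therefore perturb $\Phi$, without losing any separation, so that every $r$ of its $n$ values are linearly independent. For such vectors, the theorem of Forster (2002) provides an invertible linear map and a positive rescaling of each vector after which
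$$\|\Phi(x_i)\|^2=r,\qquad E_n(\Phi\Phi^{\mathrm T})=I_r.$$
These operations also preserve separation.

Let $V$ be the space of functions $v^{\mathrm T}\Phi$ on the sample. Each $f\in V$ satisfies $\max|f|^2\le rE_nf^2$ and $E_nf^2\le\max|f|\,E_n|f|$. Thus $E_n|f|\le1$ implies that $\max|f|\le r$ and $E_nf^2\le r$.

For separated $W$, choose $f_W\in V$ with signs $g(W^{\mathrm T}x_i)$ and $E_n|f_W|=1$, the choice depending only on the labelling. Otherwise put $f_W=0$. Define $\ell(G)=E_n(f_WG)$. For $q\in\mathcal P_K$ and $|\chi|\le1$, splitting at $|q|=L\|q\|$ and using Lemma 2(i) gives
$$|\ell(q\chi)|\le\|q\|\{LE_n|f_W\chi|+C/d\}.\tag{2}$$

Define the linear map $\Pi_j:V\to\mathcal H_j$ by $\langle\Pi_jf,q\rangle=E_n(fq)$ for $q\in\mathcal H_j$. Its range has dimension at most $r$. By (2), $\|\Pi_jf_W\|\le2L$ for $j\le K$ and large $d$. Hence (1) shows that, for any tensor $T_W$ of order $j\le K$, not necessarily symmetric,
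$$E\langle\Pi_jf_W,T_W\rangle^2\le4L^2\{rE\langle T_W,T_{W'}\rangle^2\}^{1/2}.\tag{3}$$

Let $Q$ be the orthogonal projection of $\mathcal H_m$ onto the complement of $\Pi_mV$. It does not depend on $W$, and
$$\ell(Qa_W)=0.\tag{4}$$
Expand
$$Qa_W=\sum_{|\alpha|\le m}\zeta_\alpha H_\alpha(s),\tag{5}$$
where $\zeta_\alpha\in\mathcal H_{m-|\alpha|}$ depends on $x$ only through $x^\perp$, and $\sum_\alpha\|\zeta_\alpha\|^2\le1$. When $|\alpha|=m$, the coefficient $\zeta_\alpha$ is constant in $x$.

*Step* 2: *the nonconstant coefficients are nearly orthogonal for independent $W$.* Let $t=m-|\alpha|\ge1$, and let $\zeta'_\alpha$ correspond to $W'$. We claim that
$$E\langle\zeta_\alpha,\zeta_\alpha'\rangle^2\le Cd^{-1/2}.\tag{6}$$

Fix $z\in\mathcal H_t$ with $\|z\|\le1$, and put $z^\perp=(I-WW^{\mathrm T})^{\otimes t}z$. Since $E(WW^{\mathrm T})=(k/d)I$, we have $E\|z-z^\perp\|^2\le tk/d$. By (5) and (c),
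$$|\langle\zeta_\alpha,z\rangle|=|\langle Qa_W,z^\perp H_\alpha\rangle|\le C|\langle a_W,Q\,\mathrm{Sym}(z\otimes W^\alpha)\rangle|+C\|z-z^\perp\|.$$
The vector $Q\,\mathrm{Sym}(z\otimes W^\alpha)$ has norm at most one. It lies in a subspace that does not depend on $W$ and has dimension at most $d^{|\alpha|}\le d^{m-1}$. By (b), $E\langle a_W,a_{W'}\rangle^2\le Cd^{-m}$. Inequality (1) now gives $E\langle\zeta_\alpha,z\rangle^2\le Cd^{-1/2}$. Conditioning on $W'$ and taking $z=\zeta_\alpha'$ proves (6).

*Step* 3: *high degrees are negligible.* Taking $T_W=W^\beta$ in (3) gives
$$E\,\ell(H_\beta)^2\le CL^2d^{-1/2}\qquad(m<|\beta|\le J).\tag{7}$$
Next take $T_W=\zeta_\alpha\otimes W^\beta$ with $|\alpha|<m$. Since $|\langle\zeta_\alpha,\zeta'_\alpha\rangle|\le1$, the Cauchy–Schwarz inequality and (6) yield
$$E\langle T_W,T_{W'}\rangle^2\le E\{\langle\zeta_\alpha,\zeta_\alpha'\rangle^2\rho^{2|\beta|}\}\le Cd^{-1/4-|\beta|}.$$
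Therefore
$$E\,\ell(\zeta_\alpha H_\beta)^2\le CL^2d^{-1/8}\qquad(|\alpha|<m\le|\beta|\le J).\tag{8}$$
Unlike (7), this bound includes $|\beta|=m$.

For the remainder $\chi^>$ of a test function, apply (1) with the sample inner product and the projection onto $V$. As $E_nf_W^2\le r$, Lemma 2(ii) and Jensen's inequality give
$$E\sup_{\zeta\in\mathcal P_m,\ \|\zeta\|\le1}\ell(\zeta\chi^>)^2=\sum_{u\in\mathcal U}E\,\ell(G_{u,W})^2\le N_mr^{3/2}d^{-(5m+2)/2}\le C/d.\tag{9}$$

Define polynomials on $\mathcal R^k$ by
$$q_*=\sum_{|\beta|\le m}\ell(H_\beta)H_\beta,\qquad q_\alpha=\sum_{|\beta|<m}\ell(\zeta_\alpha H_\beta)H_\beta\quad(|\alpha|<m).$$
Their norms are $O(L)$ by (2). Expand each test function in Hermite polynomials and apply Markov's inequality to (7)–(9). Outside a set of $W$ of probability $O(L^2d^{-1/16})$, every test function $\chi$ and every $|\alpha|<m$ satisfy
$$|\ell(\chi)-\langle q_*,\chi\rangle|\le\epsilon^{k+1},\qquad|\ell(\zeta_\alpha\chi)-\langle q_\alpha,\chi\rangle|\le\epsilon^{k+1}.\tag{10}$$
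Call $W$ good if it is separated and satisfies (10).

*Step* 4: *the signs identify the polynomials.* Let $\gamma_i\asymp\epsilon^k$ be the standard normal measure of $B_i$. For any polynomial $q$ on $\mathcal R^k$ of degree at most $m$,
$$\langle q,1_{B_i}\rangle=\gamma_iq(\sigma_i)+O(\epsilon^{k+1}\|q\|),\qquad\langle q,g1_{B_i}\rangle=O(\epsilon^{k+1}\|q\|).\tag{11}$$
The second estimate uses the regularity of $\sigma_i$. On $B_i$, the function $g$ agrees with $\mathrm{sign}\{\nabla p(\sigma_i)^{\mathrm T}(s-\sigma_i)\}$ outside a slab of width $O(\epsilon^2)$, and the latter function is odd about $\sigma_i$.

Let $W$ be good. Since $f_Wg=|f_W|$ on the sample, (10) and (11) give
$$E_n(|f_W|1_{B_i})=\ell(g1_{B_i})=O(L\epsilon^{k+1}).$$
By (2), both $\ell(1_{B_i})$ and $\ell(\zeta_\alpha1_{B_i})$ are $O(L^2\epsilon^{k+1})$. Another application of (10) and (11) shows that $q_*(\sigma_i)$ and $q_\alpha(\sigma_i)$ are $O(L^2\epsilon)$ for every $i$.

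On polynomials of degree at most $m$, evaluation at the points $\sigma_i$ is a fixed linear map whose kernel is spanned by $p$. It is injective on polynomials of degree less than $m$. Hence, for some $\lambda$,
$$\|q_*-\lambda p\|=O(L^2\epsilon),\qquad\|q_\alpha\|=O(L^2\epsilon).$$
Taking $\chi=g$ in (10) gives $1=\ell(g)=\lambda\langle p,g\rangle+O(L^2\epsilon)$. Since $\langle p,g\rangle>0$ and $L^2\epsilon\to0$, the number $\lambda$ is bounded below by a positive constant.

Substitution of (5) into (4) now yields
$$
\begin{aligned}
0&=\sum_{|\alpha|=m}\zeta_\alpha\langle q_*,H_\alpha\rangle+\sum_{|\alpha|<m}\langle q_\alpha,H_\alpha\rangle\\
&=\lambda\sum_{|\alpha|=m}\zeta_\alpha\langle p,H_\alpha\rangle+O(L^2\epsilon)
=\lambda\langle Qa_W,a_W\rangle+O(L^2\epsilon).
\end{aligned}
$$
Thus $\|Qa_W\|^2=O(L^2\epsilon)$ for every good $W$. With $P=I-Q$, it follows that
$$E\|Pa_W\|^2\ge\mathrm{pr}_W(\Phi\text{ separates }W)-CL^2\epsilon.\tag{12}$$

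*Step* 5: *counting dimensions.* Let $\tilde a_W$ be the projection of $a_W$ onto the span of the $\binom dm$ products of $m$ distinct coordinates. The tensor $a_W$ has $O(d^{m-1})$ entries with a repeated index, each with mean square $O(d^{-m})$. Hence $E\|a_W-\tilde a_W\|^2=O(d^{-1})$.

The distribution of $W$ is invariant under sign changes and permutations of the coordinates. The second moment matrix of $\tilde a_W$ is therefore a multiple of the identity on this span, and its trace is at most one. Since $P$ has rank at most $r<N_m$,
$$E\|Pa_W\|^2\le r\Big/\binom dm+O(d^{-1/2})=r/N_m+O(d^{-1/2}).$$
Combining this with (12), and noting that $L^2\epsilon=o(d^{-c})$, proves the inequality in Theorem 3. The monomials of degree at most $m$ give the upper bound $N_m$. □
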